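\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\N}{\mathcal N}
\newcommand{\OO}{\mathcal O}

\title{How far a change of variable can improve the Tracy--Widom approximation for white Wishart matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider a real white Wishart matrix of dimension $p$ with $n\ge p$ degrees of freedom, where $n/p\to\gamma\in[1,\infty)$. Apply one strictly increasing function to its $k$ largest eigenvalues, and measure the total variation distance from their joint Tracy--Widom limit. We show that the smallest attainable distance has exact order $(k/p)^{2/3}$, uniformly for $2\le k\le p$. Thus no such transformation improves on second order accuracy once two eigenvalues are used. The Liouville--Green variable attains the optimal order.

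Linear and logarithmic scales, with any centering and scaling, give the larger order $1\wedge k^{5/3}p^{-2/3}$, apart from at most one value of $\gamma$. They are therefore valid exactly when $k=o(p^{2/5})$. One explicit power moves this threshold to $p^{4/7}$, again apart from one value of $\gamma$. The same results hold for the smallest eigenvalues when $\gamma>1$.
\end{abstract}

\section{Introduction}

Let $X$ be an $n\times p$ matrix of independent standard normal variables, and let $\lambda_1>\dots>\lambda_p$ be the eigenvalues of $X'X\sim W_p(I,n)$. Transposing $X$ preserves the nonzero eigenvalues, so we take $n\ge p$. We work in the regime
\begin{equation}\label{regime}
p\to\infty,\qquad n/p\to\gamma\in[1,\infty).
\end{equation}
\citet{J01} found the Tracy--Widom limit of $\lambda_1$. For fixed $k$, \citet{S02} showed that the $k$ largest eigenvalues converge jointly, after centering and scaling, to the leading points $a_1>a_2>\cdots$ of the orthogonal Airy point process. Procedures for counting principal components or factors examine several eigenvalues \citep{PPR,On}, so the accuracy of this joint limit matters in practice.

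Following the complex case in \citet{EK}, \citet{Ma08,Ma12} proved the rate $O(p^{-2/3})$ for the distribution function of $\lambda_1$ on half-lines, for $p$ even and $n>p$. He obtained the same rate for $\log\lambda_1$ and, when $\gamma>1$, for $\log\lambda_p$. In his simulations the logarithm helps at the lower edge and hurts at the upper edge, although the logit helps for the greatest root \citep{J08}. He noted that no theory was available for choosing the transformation. We ask how much any transformation can achieve.

Later work describes the error on fixed half-lines more closely. \citet{FT} computed the first correction for complex data. \citet{Bo} developed expansions in powers of $p^{-2/3}$, with proof for complex data and under structural hypotheses for real data; he also used a nonlinear change of variable to simplify the kernel. \citet{CT} and \citet{Cai} obtained the rate $p^{-2/3}$ for eigenvalue counts in the complex case, with a constant depending on the window. These results give neither the dependence on the number of eigenvalues nor a lower bound valid for all transformations. We obtain both, for real data.

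\medskip
\textit{Statement of the results.}
Put $\mu_\pm=(\sqrt{n-1/2}\pm\sqrt{p-1/2})^2$. We treat the two edges together by setting
\[
\begin{array}{llll}
\text{upper edge:}& x_i=\lambda_i,&\mu=\mu_+,&\tau=1-\mu_-/\mu_+\in(0,1];\\
\text{lower edge }(\gamma>1):& x_i=\lambda_{p+1-i},&\mu=\mu_-,&\tau=1-\mu_+/\mu_-<0.
\end{array}
\]
Let $\tau_\infty=\lim\tau$ and $h=(\mu\tau^2/2)^{-2/3}\asymp p^{-2/3}$. Write $x=\mu(1+\tau v)$. The \emph{Liouville--Green variable} is $\zeta(x)=\xi(v)/h$, where $\xi$ has the sign of $v$ and
\begin{equation}\label{LG}
\frac23|\xi(v)|^{3/2}=\Bigl|\int_0^v\frac{|y(1+y)|^{1/2}}{1+\tau y}\,dy\Bigr|.
\end{equation}
Call $T:(0,\infty)\to\R$ \emph{admissible} if it is strictly increasing (upper edge) or strictly decreasing (lower edge). It may depend on $n,p,k$ and need not be continuous. Define
\[
d_k(T)=\TV\bigl((T(x_1),\dots,T(x_k)),\,(a_1,\dots,a_k)\bigr).
\]

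\begin{theorem}\label{T1}
Assume \eqref{regime}, with $\gamma>1$ at the lower edge. There are $c,C>0$, depending only on $\gamma$, such that for all large $p$ and all $2\le k\le p$,
\[
c\,(k/p)^{2/3}\le\inf_{T\ \mathrm{admissible}}d_k(T)\le d_k(\zeta)\le C\,(k/p)^{2/3}.
\]
\end{theorem}

For $k=1$ the infimum is zero, by the quantile transformation. The restriction $k\ge2$ is therefore necessary.

Next consider the power transformations, with free centering and scaling:
\[
T_\theta(x)=\frac{(x/\mu)^\theta-1}{\theta\tau h},\qquad T_0(x)=\frac{\log(x/\mu)}{\tau h},\qquad
D_k(\theta)=\inf_{\alpha\in\R,\ \beta>0}d_k(\alpha+\beta T_\theta).
\]
At the upper edge, $T_1$ and $T_0$ are Ma's two normalizations. Let $\theta_*(\tau)=(2+\tau)/(5\tau)$.

\begin{theorem}\label{T2}
Under the assumptions of Theorem \ref{T1}, the following hold for all large $p$, uniformly in $2\le k\le p$.
\begin{enumerate}
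\item[(i)] If $\theta\ne\theta_*(\tau_\infty)$ is fixed, then $D_k(\theta)\asymp d_k(T_\theta)\asymp1\wedge k^{5/3}p^{-2/3}$.
\item[(ii)] If $\theta=\theta_*(\tau)$ and $3\tau_\infty^2+37\tau_\infty\ne38$, then
\[
D_k(\theta)\asymp d_k(T_\theta)\asymp1\wedge\{(k/p)^{2/3}+k^{7/3}p^{-4/3}\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Odd $p$ is allowed, and so is $n=p$ at the upper edge. Constants implied by $\asymp$, $\lesssim$ and $O(\cdot)$ may depend on $\gamma$ and on fixed parameters such as $\theta$. They never depend on $k$, $p$ or the window size $L$ used below.
\end{remark}

\textit{Organization of the paper.}
Section \ref{stat} interprets the theorems. Section \ref{rmt} reduces the problem to a Lipschitz bound for Pfaffian laws and an estimate of a kernel difference. Section \ref{proof} proves the Lipschitz bound and the theorems. Section \ref{lag} proves the kernel estimate. Three auxiliary lemmas are proved in Appendix \ref{app}.

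\section{Statistical Implications and Discussion}\label{stat}

\subsection{Quality of the approximation}
Suppose that a test is based on $T(x_1),\dots,T(x_k)$ and calibrated by the limit law. Then $d_k(T)$ is the largest possible difference between its actual and nominal size. Outside the exceptional cases of Theorem \ref{T2}, we obtain the following thresholds.
\begin{center}
\begin{tabular}{ll}
\hline
Scale & The error tends to zero if and only if\\
\hline
linear, logarithmic, or another fixed power & $k=o(p^{2/5})$\\
the power $\theta_*$ & $k=o(p^{4/7})$\\
Liouville--Green, or the best admissible scale & $k=o(p)$\\
\hline
\end{tabular}
\end{center}
The exponent $2/5$ also limits the indices in the edge universality theorem of \citet{BEY}, which concerns smooth functions of a fixed number of eigenvalues.

\subsection{Choice of transformation}
Expanding \eqref{LG} gives
\[
\xi(v)=v+\frac{1-2\tau}{5}v^2+\frac{43\tau^2-18\tau-8}{175}v^3+O(v^4).
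\]
Consequently
\begin{equation}\label{contact}
hT_\theta-\xi=\frac\tau2(\theta-\theta_*)v^2+O(v^3),\qquad
hT_{\theta_*}-\xi=-\frac{3\tau^2+37\tau-38}{525}v^3+O(v^4).
\end{equation}
At the upper edge $\theta_*\ge3/5$, and at the lower edge $\theta_*<1/5$. So, for every aspect ratio, the logarithm increases the quadratic distortion at the upper edge and reduces it at the lower edge. This is the direction of Ma's numerical findings.

\subsection{Other issues}
Proposition \ref{P2} identifies the error that no transformation removes. To leading order, the transformed eigenvalues differ from the limit by the absence of a \emph{common} random shift of variance $2(3-\tau)h/5$. A deterministic map can compensate for this in one marginal law, but not in two. For $k=1$ at the upper edge, the coefficient agrees with that of \citet{Bo}.

We determine orders, not leading constants. We do not treat non-Gaussian data or the exceptional cases of Theorem \ref{T2}.

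\section{Random Matrix Theory}\label{rmt}

\subsection{Parities and Pfaffians}
Let $\V=\mathrm{span}(\varphi_1,\dots,\varphi_M)$, and consider points $x_1>\dots>x_M$ with probability density proportional to $\det[\varphi_j(x_i)]$. Define the parity and the parity kernel by
\[
\sigma(y)=(-1)^{\#\{i:\,x_i>y\}},\qquad\Gamma(x,y)=\sgn(x-y)\,\E\sigma(x)\sigma(y).
\]
Describing a Pfaffian process by its parities is a device used by \citet{TZ}.

For finite measures put $[f,g]=\iint\sgn(x-y)f(dx)g(dy)$. The formula of \citet{dB} says that, for $q$ even, the integral of $\det[f_j(x_i)]$ over ordered $q$-tuples is $\Pf([f_i,f_j])$. Suppose that $M$ is even. Let $G=([\varphi_i,\varphi_j])$, and let $\Pi g=\sum\varphi_i(G^{-1})_{ij}[\varphi_j,g]$, a projection onto $\V$. Apply the formula to $\delta_{y_1},\dots,\delta_{y_m},\varphi_1,\dots,\varphi_M$, where $y_1>\dots>y_m$ and $m$ is even. Taking a Schur complement gives
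\begin{equation}\label{par}
\E\prod_i\sigma(y_i)=\Pf\bigl(\Gamma(y_i,y_j)\bigr),\qquad\Gamma(f,g):=\iint\Gamma\,df\,dg=[f,g-\Pi g].
\end{equation}
If $S$ denotes the kernel of $\Pi$, then
\begin{equation}\label{GS}
\Gamma(\V,\cdot)=0,\qquad\partial_x\Gamma=2\delta(x-y)-2S,\qquad\partial_yS=-2\sum\varphi_i(x)(G^{-1})_{ij}\varphi_j(y).
\end{equation}
For odd $M$, adjoin $\delta_{-\infty}$ to the basis and let $S(\cdot,y)$ be the $\V$-component of $\Pi\delta_y$. The same identities hold.

Fix a grid $y_1>\dots>y_m$ with $m$ even. By \eqref{par}, the law of $(\sigma(y_i))_i$, modulo a global sign, is
\begin{equation}\label{law}
P_\Gamma(\sigma)=2^{1-m}\sum_{|I|\ \mathrm{even}}\Pf\Gamma_I\prod_{i\in I}\sigma_i
=2^{1-m}\sigma_1\cdots\sigma_m\Pf(\Gamma+B_\sigma).
\end{equation}
Here $(B_\sigma)_{ij}=(-1)^{i+j+1}\sigma_i\sigma_j$ for $i<j$, and the last step is the expansion of the Pfaffian of a sum. Formula \eqref{law} defines a measure of total mass one for every skew kernel. It is affine along any rank two direction $U\wedge W=U\otimes W-W\otimes U$. We write $\|\cdot\|$ for the total mass of the absolute value of a measure.

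\subsection{The kernel and its limit}
The next lemma is a form of the kernel formulas of \citet{W99} and \citet{AFNM}. The short proof covers both parities of $M$.

\begin{lemma}\label{kern}
Let $e_j$ be orthonormal, rapidly decreasing functions on $\R$ with $e_j'=b_je_{j-1}-b_{j+1}e_{j+1}$ and $b_0=0$. Let $\V=\V_M=\mathrm{span}(e_j:j<M)$ and $K=\sum_{j<M}e_j\otimes e_j$. Then
\[
S=K-e_{M-1}\otimes R,\qquad R\perp\V,\qquad R'=-b_Me_M.
\]
\end{lemma}
\begin{proof}
If $\varphi\in\V_{M-1}$, then $\varphi'\in\V$, and \eqref{GS} gives $\int\varphi(x)S(x,y)dx=\varphi(y)$. Hence $K-S=e_{M-1}\otimes R$ for some $R$. Both $K$ and $S$ fix $\V$, so $R\perp\V$. Finally, $\partial_yS$ is skew and $(\partial_x+\partial_y)K=-b_M(e_M\otimes e_{M-1}+e_{M-1}\otimes e_M)$. These two facts determine $R'$.
\end{proof}

We study the limit process through the Gaussian orthogonal ensemble (GOE) with weight $e^{-x^2/2}$ and even size $M$. Here the $e_j$ are the Hermite functions. Rescale by $x=x_0+\sqrt\kappa\,s$, where $x_0=\sqrt{2M-1}$ and $\kappa=(2x_0)^{-2/3}$, and put $e(s)=(4\kappa)^{-1/4}e_{M-1}(x)$. Then $e''=(s+\kappa^2s^2)e$ and $\int e^2=1/(2\kappa)$. After rescaling $R$, the Christoffel--Darboux formula gives
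\begin{equation}\label{goe}
\begin{gathered}
S=K-e\otimes R,\qquad K(s,t)=\frac{e(s)e'(t)-e'(s)e(t)}{s-t}+\kappa e(s)e(t),\\
R'=\kappa e'-(\tfrac12+\kappa^2s)e.
\end{gathered}
\end{equation}
We use the classical asymptotics of $e$ \citep[Chapter 11]{Ol}. As $M\to\infty$, $e\to\Ai$ locally uniformly in $\mathbb C$. Uniformly in $M$, $e$ and $e'$ decay exponentially for $s>0$, and
\begin{equation}\label{herm}
|e|\lesssim(1+|s|)^{-1/4},\qquad|e'|+\kappa|se|\lesssim(1+|s|)^{1/4}\qquad(s\ge-\kappa^{-2}/2).
\end{equation}
The function $|e|$ is symmetric about $-\kappa^{-2}/2$.

The rescaled points converge to $a=(a_i)$, and $S$ and $\Gamma-\sgn$ converge locally uniformly with all derivatives. With $\Phi(s)=\int_{-\infty}^s\Ai$ and $K_{\Ai}$ the Airy kernel, the limits satisfy \citep{TW}
\[
S_\infty=K_{\Ai}+\tfrac12\Ai\otimes\Phi,\qquad\E\sigma(s)=\Gamma_\infty(+\infty,s)=\Phi(s).
\]
The intensity is $S_\infty(s,s)=|s|^{1/2}/\pi+O(1/|s|)$ as $s\to-\infty$. From $(\partial_s+\partial_t)K_{\Ai}=-\Ai\otimes\Ai$, \eqref{GS} and skew symmetry,
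\begin{equation}\label{shift}
(\partial_s+\partial_t)\Gamma_\infty=\Phi\wedge\Ai,\qquad(\partial_s+\partial_t)^2\Gamma_\infty=\Phi\wedge\Ai'.
\end{equation}

\subsection{Lipschitz bound and kernel difference}
Let $L\ge2$ and $J=[-L,L]$. A \emph{wave} is a complex function on $J$ written as
\[
U(s)=c\,L^{1/2}\Phi(s)+A(s/L)\Ai(s)+L^{-1/2}B(s/L)\Ai'(s).
\]
Its norm $\|U\|_r$ is the infimum of $|c|+\|A\|_{C^r[-1,1]}+\|B\|_{C^r[-1,1]}$ over such representations. For a \emph{pure} wave we require $c=0$.

\begin{proposition}\label{P1}
There are absolute constants $r_0$ and $C$ such that, for every $L\ge2$, every grid in $J$ and all waves $U,W$, the measure $\dot P(U,W)=P_{\Gamma_\infty+U\wedge W}-P_{\Gamma_\infty}$ satisfies
\[
\|\dot P(U,W)\|\le CL\,\|U\|_{r_0}\|W\|_{r_0}.
\]
\end{proposition}

For a kernel $F$ on $J^2$, write $F=\OO_r(\varepsilon)$ if
\[
F=\sum_jc_j\,U_j\otimes W_j,\qquad\|U_j\|_r,\|W_j\|_r\le1,\qquad\sum_j|c_j|^{1/2}\lesssim\varepsilon^{1/2}.
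\]
Put $c_\tau=(3-\tau)/5$. Note that $c_\tau\ge2/5$ at both edges.

\begin{lemma}\label{L}
There are $c_0>0$ and an admissible $\zeta^*=\xi^*(v)/h$ with the following properties. The difference $\xi^*-\xi$ is supported near $v=0$ and is $O(h^3)$ with all derivatives. If $p^{1/5}\le L\le c_0/h$ and $\ell=hL$, the parity kernel $\Gamma_p$ of the points $\zeta^*(x_i)$ satisfies
\[
\Gamma_p-\Gamma_\infty=-c_\tau h\,\Phi\wedge\Ai'+\OO_{r_0}(\ell^2/L)\quad\text{on }J^2.
\]
\end{lemma}

\section{Proof}\label{proof}

\subsection{Preliminaries}
Let $\N(s)=\#\{i:a_i>s\}$. The next two lemmas are proved in the appendix.

\begin{lemma}\label{facts}
For $L\ge2$ the following hold.
\begin{enumerate}
\item[(a)] Outside an event of probability $Ce^{-cL^{3/2}}$, we have $a_1\le L$ and $cL^{3/2}\le\N(-L)\le CL^{3/2}$. Also $\E\N(-L)^4\lesssim L^6$, and this moment bound holds uniformly for the rescaled GOE.
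\item[(b)] $\Var\N(-L)\lesssim\log L$, and $\Var\sum f(a_i/L)\lesssim1$ for fixed $f\in C_c^\infty(-1,0)$.
\item[(c)] $\Var\sum\varphi(a_i)\lesssim L^{9/4}\|\varphi\|_\infty^2$ for measurable $\varphi$ supported in $[-L,0]$.
\item[(d)] Each $a_j$ has a log-concave density.
\end{enumerate}
\end{lemma}

Let $Q_k^t$ be the law of $(a_i-t)_{i\le k}$. For a map $\Theta$, let $\delta_k(\Theta)$ be the total variation distance between $(\Theta(a_i))_{i\le k}$ and $(a_i)_{i\le k}$. Nondecreasing maps may take infinite values.

\begin{lemma}\label{transp}
\begin{enumerate}
\item[(a)] For a grid in $J$, let $P^t$ be the parity law of $a-t$. Then $\partial_t^2P^t|_{t=0}$ has a density with respect to $P^0$ whose $L^2(P^0)$ norm is $O(L)$. Also $\|\partial_t^3P^t\|\lesssim L^{3/2}$ for $|t|\le1/2$.
\item[(b)] $\|Q_k^t+Q_k^{-t}-2Q_k^0\|\lesssim t^2k^{2/3}$ for $|t|\le1/2$.
\item[(c)] Let $m\in\{1,2,3\}$, let $L\ge Ck^{2/3}$ with $C$ large, and let $\varepsilon L^{m-1}$ be small. Suppose that $\Theta$ is nondecreasing and
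\[
|\Theta(s)-s|+(1+|s|)|\Theta'(s)-1|\le\varepsilon(1+|s|)^m\qquad(|s|\le2L).
\]
Then $\delta_k(\Theta)\lesssim\varepsilon k^{(2m+1)/3}+e^{-cL^{3/2}}$.
\end{enumerate}
\end{lemma}

\subsection{Proof of the Lipschitz bound}
We realize a rank two perturbation by adding or removing two points. The resulting densities are products and ratios of characteristic polynomials. Their second moments are again Pfaffians, as in \citet{BS}. We work with the rescaled GOE, so that $\V$ consists of a Gaussian weight $\omega$ times the polynomials of degree less than $M$. We let $M\to\infty$ with $L$ fixed.

\paragraph{Step 1: sources.}
Identify $f_1\wedge\dots\wedge f_q$ with the measure $\det[f_j(x_i)]dx$ on ordered $q$-tuples. Normalize $\Omega=\varphi_1\wedge\dots\wedge\varphi_M$ to be the GOE law. A \emph{source} is a formal sum of an integrable function $f$, acting by $f\wedge{}$, and a linear functional $\nu$ on $\V$, acting by contraction. In a product, contractions are anticommuted to the right and applied to $\Omega$ first.

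Treat the functions $f$ and the point masses $\delta_y$ as formally independent of $\V$. Extend the skew form by $[\nu,\varphi]=\nu(\varphi)$ for $\varphi\in\V$, and $[\nu,f]=[\nu,\delta_y]=[\nu,\nu']=0$. Expanding a Pfaffian along the row of $\nu$ is exactly contraction by $\nu$. The argument for \eqref{par} therefore gives, for sources $\mathsf s_1,\dots,\mathsf s_q$ with $q$ even,
\begin{equation}\label{wick}
\int\prod_i\sigma(y_i)\,d(\mathsf s_1\cdots\mathsf s_q\Omega)=\Pf\Gamma\big|_{(\delta_{y_1},\dots,\delta_{y_m},\mathsf s_1,\dots,\mathsf s_q)},
\end{equation}
where $\Gamma(\nu,f)=-\nu(\Pi f)$ and $\Gamma(\nu,\nu')=\sum\nu(\varphi_i)(G^{-1})_{ij}\nu'(\varphi_j)$.

Call $y\mapsto\Gamma(\mathsf s,\delta_y)$ the \emph{profile} of $\mathsf s$. Functions in $\V$ have profile zero. If $\mathsf s,\mathsf s'$ have profiles $U,W$, then \eqref{wick} shows that the parity measure of $\mathsf s\mathsf s'\Omega$ is
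$\Gamma(\mathsf s,\mathsf s')P_\Gamma\pm(P_{\Gamma+U\wedge W}-P_\Gamma)$. Its total mass is $\Gamma(\mathsf s,\mathsf s')$. Hence
\begin{equation}\label{src}
\|P_{\Gamma+U\wedge W}-P_\Gamma\|\le2\|\mathsf s\mathsf s'\Omega\|.
\end{equation}
By \eqref{GS}, a compactly supported $C^1$ function $U$ is the profile of $-\frac12U'-\nu_U$, where $\nu_U(\varphi)=\int U\varphi$.

\paragraph{Step 2: elementary sources.}
For nonreal $z$ put
\[
\nu_z(\varphi)=\varphi(z)/e(z),\qquad g_z(s)=e(s)/(s-z).
\]
If $f\in\V_{M+1}$, then
\begin{equation}\label{mod}
f/(s-z)\equiv(f/e)(z)\,g_z\pmod\V.
\end{equation}
For nonreal $z,w$ of modulus at most $4L$, write $A\preceq B$ if
$\limsup_M|A|\le C(L^2/|\im z\,\im w|)^CB$ with $C$ absolute. We claim that
\begin{equation}\label{entries}
\Gamma(\nu_z,\nu_{\bar z})\preceq1,\qquad\Gamma(\nu_z,g_w)\preceq L^{-1},\qquad\Gamma(g_w,g_{\bar w})\preceq L^{-2}.
\end{equation}
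We first collect three sets of estimates.

(i) Let $q=e'/e$. It equals a real constant plus $-\kappa z+\sum(z-s_j)^{-1}$, with $s_j$ real. Comparing terms gives $|q(z)-q(iL)|\lesssim(L/|\im z|)\,|\im q(iL)|$. Since $|(\Ai'/\Ai)(iL)|\lesssim L^{1/2}$, we get $q(z)\preceq L^{1/2}$.

(ii) Let $f_\pm=e'\pm\kappa se$. The Hermite recurrences show that $f_+\in\V$, and that $e$ and $f_-$ lie in $\V_{M+1}$ and are orthogonal to $\V_{M-1}$. By \eqref{herm},
\[
\|g_z\|_{L^1}\preceq L^{-1/4},\qquad\|g_z\|_{L^2}\preceq L^{-3/4},\qquad\int eg_z\preceq L^{-1/2},
\]
\[
\|f_\pm/(s-z)\|_{L^2}\preceq L^{-1/4},\qquad\|f_+/(s-z)^2\|_{L^1}\preceq L^{-3/4}.
\]
The range $s<-\kappa^{-2}/2$ contributes $o(1)$ to each quantity, by Cauchy--Schwarz and $\int e^2\lesssim\kappa^{-1}$, $\int f_\pm^2\lesssim\kappa^{-3}$. Integration by parts gives
\[
\int f_\pm g_z=\tfrac12\int g_z^2\pm\Bigl(\tfrac12+\kappa z\int eg_z\Bigr)\preceq1.
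\]

(iii) Since $|\Gamma|\le1$, \eqref{GS} gives $|\int_0^1S(s,t)ds|\le2$. By \eqref{goe} and \eqref{herm}, $K$ is uniformly bounded on $[0,1]\times\R$. Thus $\|R\|_\infty\lesssim1$. Now $R\perp\V$, $R'\in\V_{M+1}$ and $(R'/e)(w)\to-\frac12$. By \eqref{mod},
\[
\int Rg_w=\frac{e(w)}{R'(w)}\int\frac{RR'}{s-w}=\frac{e(w)}{2R'(w)}\int\frac{R^2}{(s-w)^2}\preceq L^{-1}.
\]

We now prove \eqref{entries}. By \eqref{GS} and \eqref{goe},
\[
-2\Gamma(\nu_z,\nu_{\bar z})=\frac{\bar z-|q(z)|^2}{z-\bar z}+\frac{q(\bar z)-q(z)}{(z-\bar z)^2}+\frac12+o(1)\preceq1.
\]
Similarly,
\[
\Gamma(\nu_z,g_w)=\int\frac{e'-q(z)e}{s-z}\,g_w-\kappa\int eg_w+\int Rg_w\preceq L^{-1}.
\]
For the third bound, let $H=f_+/(s-w)$. By \eqref{mod}, $(f_+'/e)(w)\,g_w\equiv H'+f_+/(s-w)^2$, and $(f_+'/e)(w)\to w$. Since $|\Gamma|\le1$, the $L^1$ estimates give $\Gamma(f_+/(s-w)^2,g_{\bar w})\preceq L^{-1}$. Since $K$ is an orthogonal projection,
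\[
\Gamma(H',g_{\bar w})=-2\int H\,(1-K)g_{\bar w}-2\int He\int Rg_{\bar w}\preceq L^{-1}.
\]
Dividing by $(f_+'/e)(w)$ completes the proof of \eqref{entries}.

For fixed $L$, the three quantities in \eqref{entries} are also bounded by a constant times a fixed power of $1/|\im z\,\im w|$, uniformly in large $M$. To see this, use $|\int Rg_w|\le\|R\|_\infty\|g_w\|_{L^1}$ and $|\Gamma(g_w,g_{\bar w})|\le\|g_w\|_{L^1}^2$. This will justify taking $\limsup_M$ inside integrals.

\paragraph{Step 3: their total variations.}
For a configuration $(x_i)$ let $\rho(z)=\omega(z)\prod(z-x_i)/e(z)$. Let $\Omega_j$ be the positive measure $\prod_{i<l}(x_i-x_l)\prod\omega(x_i)\,dx$ on ordered $j$-tuples, divided by the normalizing constant for $j=M$. The Vandermonde and Cauchy--Vandermonde determinants give, up to signs,
\[
\nu_z\nu_w\Omega=(z-w)\rho(z)\rho(w)\,\Omega_{M-2},\qquad g_zg_w\Omega=\frac{z-w}{\rho(z)\rho(w)}\,\Omega_{M+2},\qquad
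g_w\nu_z\Omega=\frac{1-\rho(z)/\rho(w)}{z-w}\,\Omega.
\]
Take total masses in the first two identities with $w=\bar z$. By \eqref{entries},
\[
\int|\rho(z)|^2d\Omega_{M-2}\preceq L^{-1},\qquad\int|\rho(z)|^{-2}d\Omega_{M+2}\preceq L^{-3}.
\]
Next contract $g_w\wedge g_{\bar w}\wedge\Omega$ by $\nu_z$ and $\nu_{\bar z}$, this time letting them also evaluate $g_w$ and $g_{\bar w}$. The total mass has modulus
\[
\frac{4|\im z\,\im w|}{|z-w|^2|z-\bar w|^2}\int\Bigl|\frac{\rho(z)}{\rho(w)}\Bigr|^2d\Omega.
\]
It is also the $4\times4$ Pfaffian \eqref{wick}, with each mixed entry $\Gamma(\nu_z,g_w)$ increased by $\nu_z(g_w)=1/(z-w)$. By \eqref{entries}, this Pfaffian is $\preceq|z-w|^{-2}+|z-\bar w|^{-2}$. So the last integral is $\preceq1$. Cauchy--Schwarz now yields
\begin{equation}\label{three}
\|\nu_z\nu_w\Omega\|\preceq1,\qquad\|g_zg_w\Omega\|\preceq L^{-2},\qquad\|g_w\nu_z\Omega\|\preceq|z-w|^{-1}.
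\end{equation}

\paragraph{Step 4: superposition.}
Consider a pure wave of norm at most one. Extend $A,B$ to functions supported in $(-2,2)$ with bounded $C^{r_0}$ norms. The wave is the limit on $J$ of $U=A(s/L)e+L^{-1/2}B(s/L)f_-$. Since $e'=f_-+\kappa se$ and $f_-'=(s-\kappa)e-\kappa sf_-$, the function $L^{-1/2}U'$ has the same form, with amplitudes bounded in $C^{r_0-1}$.

Cauchy's formula for an almost analytic extension writes each of these amplitudes as
\[
L\int\frac{m(dz)}{s-z},\qquad|m(dz)|\lesssim L^{-2}(|\im z|/L)^{r_0-3}\,1_{\{|z|\le4L\}}\,d^2z.
\]
For $f\in\{e,f_-\}$ and $\varphi\in\V$, orthogonality to $\V_{M-1}$ gives $\int f\varphi/(s-z)=\nu_z(\varphi)\int fg_z$. Together with \eqref{mod}, (i) and (ii), this shows that $U$ is the profile of a source
\[
L^{1/2}\int\nu_z\,m_1(dz)+L^{3/2}\int g_z\,m_2(dz).
\]
Here $m_1,m_2$ obey the bound on $m$, with the exponent lowered by an absolute constant.

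It remains to represent $\Phi$. The profile of $\nu_{iL}$ converges to
\[
-\tfrac12\Phi(y)-\frac{\Ai'(y)-(\Ai'/\Ai)(iL)\,\Ai(y)}{iL-y}.
\]
Thus $L^{1/2}\Phi$ is the limiting profile of $-2L^{1/2}\nu_{iL}$ plus a pure wave of bounded norm. This adds a bounded atom at $iL$ to $m_1$.

Insert two such sources into \eqref{src} and use \eqref{three}, with $r_0$ large enough to absorb the powers of $L/|\im z|$. The three kinds of terms are $O(L)$, $O(L^3\cdot L^{-2})$ and $O(L^2\cdot L^{-1})$. Letting $M\to\infty$ proves Proposition \ref{P1}.\qed

\subsection{Expansion in total variation}
Let $P_k$ be the law of $Z=(\zeta^*(x_i))_{i\le k}$.

\begin{proposition}\label{P2}
Under the assumptions of Theorem \ref{T1}, there is $c_1>0$ such that, for $1\le k\le c_1p$,
\[
\bigl\|P_k-Q_k^0+c_\tau\bigl(Q_k^{\sqrt h}+Q_k^{-\sqrt h}-2Q_k^0\bigr)\bigr\|\lesssim k/p+p^{-7/10}.
\]
\end{proposition}
\begin{proof}
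Take $L=\max(Ck^{2/3},p^{1/5})$ with $C$ large, and put $\ell=hL$. The right side is of order $\ell^{3/2}$. Antisymmetrizing Lemma \ref{L} gives $\Gamma_p-\Gamma_\infty=\sum_{j\ge0}U_j\wedge W_j$, where $U_0\wedge W_0=-c_\tau h\,\Phi\wedge\Ai'$ and
\[
\|U_0\|_{r_0}+\|W_0\|_{r_0}\lesssim h^{1/2},\qquad\sum_{j\ge1}(\|U_j\|_{r_0}+\|W_j\|_{r_0})\lesssim\ell L^{-1/2}.
\]
Fix a grid in $J$ and write $P=P_{\Gamma_\infty}$. On $\{P>0\}$ put $\Lambda=P_{\Gamma_p}/P$, $m(U,W)=\dot P(U,W)/P$ and $m_0=m(U_0,W_0)$. Let $Y$ be the sum of $|m|$ over all other unordered pairs from the list $U_0,W_0,U_1,W_1,\dots$. Proposition \ref{P1} gives $\E_PY\lesssim\ell^{3/2}$.

By \eqref{shift}, and because \eqref{law} is affine along $\Phi\wedge\Ai$, we have $\dot P(\Phi,\Ai')=\partial_t^2P^t|_{t=0}$. Lemma \ref{transp}(a) shows that this measure vanishes on $\{P=0\}$ and that $\E_Pm_0^2\lesssim\ell^2$.

Expand the Pfaffian in \eqref{law} about $\Gamma_\infty+B_\sigma$. This writes $\Lambda$ as the sum, over finite sets $I$, of the Pfaffians of $m$ on $(U_j,W_j)_{j\in I}$. The terms correspond to distinct partial matchings of the list, so
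\[
|\Lambda-1-m_0|\le(1+|m_0|)(e^Y-1).
\]
We do not control high moments of $Y$. However, $\Lambda\ge0$, and $P_{\Gamma_p}-(1+m_0)P$ has mass zero and is nonnegative on $\{P=0\}$. Therefore
\[
\|P_{\Gamma_p}-(1+m_0)P\|=2\E_P(1+m_0-\Lambda)_+\lesssim\E_P(1+|m_0|)(1\wedge Y)\lesssim\ell^{3/2}+\ell\cdot\ell^{3/4}.
\]
By Lemma \ref{transp}(a), we may replace $h\,\partial_t^2P^t|_{t=0}$ by $P^{\sqrt h}+P^{-\sqrt h}-2P$ at a cost $O(\ell^{3/2})$. The parities on nested dense grids generate the configuration in $J$. Hence the asserted bound holds for the laws of these configurations.

The configuration in $J$ determines the first $k$ points if it contains at least $k$ points and there is none beyond $L$. For $a$ and $a\pm\sqrt h$, this fails with probability $O(e^{-cL^{3/2}})$. For the Wishart points, the first condition then fails with probability $O(\ell^{3/2})$, by the bound just proved. For the second, recall that each of the events $\sqrt{\lambda_1}>\sqrt n+\sqrt p+t$ and $\sqrt{\lambda_p}<\sqrt n-\sqrt p-t$ has probability at most $e^{-t^2/2}$ \citep[Theorem II.13]{DS}. A point beyond $L$ implies one of these events with $t\gtrsim\ell\sqrt p\gtrsim p^{1/30}$.
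\end{proof}

\subsection{Proof of Theorem \ref{T1}}

\paragraph{Upper bound.}
For $k\le c_1p$, Proposition \ref{P2} and Lemma \ref{transp}(b) give $d_k(\zeta^*)\lesssim(k/p)^{2/3}$. Apply Lemma \ref{transp}(c) to $\zeta\circ(\zeta^*)^{-1}$, with $m=1$, $\varepsilon\asymp h^2$ and $L$ as in the last proof. This gives the same bound for $d_k(\zeta)$. For $k>c_1p$ the bound is trivial.

\paragraph{Maps that nearly preserve the limit.}
The lower bound rests on the fact that such a map, however irregular, changes a smooth linear statistic by almost a constant. From now on in this section, $L=c_2k^{2/3}$ and $\ell=hL\asymp(k/p)^{2/3}$. We take $c_2$ so small that $\N(-L)>k/2$ has probability $O(e^{-ck})$. For fixed real $f\in C_c^\infty(-\frac34,-\frac12)$ put $X(y)=\sum_{i\le k}f(y_i/L)$. By Lemma \ref{facts}(a,b), $\Var X(a)\lesssim1$. Let $F_j$ be the distribution function of $a_j$.

\begin{lemma}\label{rigid}
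Let $k$ be large, and let $\Theta$ be nondecreasing with $\delta=\delta_k(\Theta)\le1/16$. Then $|\Theta(s)-s|\lesssim\delta L^{-1/2}\log L$ on $[-L,-L/4]$, and
\[
\|X(\Theta a)-X(a)-\Delta\|_{L^2}\lesssim\delta L^{-1/4},\qquad
\Delta=\frac{L^{1/2}}\pi\int f'(u)\{\Theta(Lu)-Lu\}|u|^{1/2}du.
\]
\end{lemma}
\begin{proof}
Fix $s\in[-L,-L/4]$. Since $|\E\sigma(s)|=|\Phi(s)|\le1/2$, no value of $\N(s)$ has probability above $3/4$. So some $j$ satisfies $F_j(s)=\mathbb P(\N(s)<j)\in[1/8,7/8]$. Chebyshev's inequality gives $|j-\E\N(s)|\lesssim\sqrt{\log L}$, and in particular $j\le k$.

Let $w=L^{-1/2}\log L$. Moving $s$ by $\pm w$ changes $\E\N(s)$ by at least $c\log L$. Chebyshev's inequality again gives $F_j(s+w)-F_j(s-w)\ge1/2$, so $\max F_j'\gtrsim1/w$. By log-concavity, $F_j'\circ F_j^{-1}$ is concave. Hence $F_j'\gtrsim1/w$ wherever $F_j\in[1/16,15/16]$. On the other hand, monotonicity gives
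\[
\mathbb P\{\Theta(a_j)<\Theta(s)\}\le F_j(s)\le\mathbb P\{\Theta(a_j)\le\Theta(s)\}.
\]
Thus $|F_j(\Theta(s))-F_j(s)|\le\delta$, and $|\Theta(s)-s|\lesssim\delta w$.

It follows that $\varphi(s)=f(\Theta(s)/L)-f(s/L)$ is supported in $[-L,-L/4]$, with $\|\varphi\|_\infty\lesssim\delta L^{-3/2}\log L$. By Lemma \ref{facts}(c), $\sum\varphi(a_i)$ has standard deviation $O(\delta L^{-3/8}\log L)$. Taylor's formula and the intensity estimate show that its mean is $\Delta+O(\delta/L)$. By Lemma \ref{facts}(a), the terms with $i>k$ contribute $O(\delta e^{-ck})$ in $L^2$.
\end{proof}

Let $T$ be admissible, and let $\Theta$ be a nondecreasing left inverse of $T\circ(\zeta^*)^{-1}$. For the first $k$ coordinates,
\begin{equation}\label{inv}
\TV(Z,\Theta a)\le d_k(T),\qquad\delta=\delta_k(\Theta)\le d_k(T)+C\ell.
\end{equation}

\paragraph{Lower bound for large $k$.}
Let $k_0\le k\le c_3p$, with $k_0$ large and $c_3$ small. We may assume $\delta\le1/16$, since otherwise \eqref{inv} gives the bound. Choose $f$ with $c_f=\pi^{-1}\int f'(u)|u|^{1/2}du\ne0$, scaled so that $\Var X(a)\le1$ for all large $k$. Then $\chi=\E e^{iX(a)}$ satisfies $|\chi|\ge1/2$.

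For $|t|\le\sqrt h$, Lemma \ref{facts} gives $\partial_tX(a-t)=-c_fL^{1/2}+O(1)$ in $L^2$, and $\partial_t^2X(a-t)=O(1)$. Hence
\[
\partial_t^2\,\E e^{iX(a-t)}=-c_f^2L\{\chi+O(L^{-1/2}+\ell^{1/2})\}.
\]
Proposition \ref{P2} now gives
\[
\E e^{iX(Z)}=\chi\,(1+c_\tau c_f^2\ell)+O(\ell L^{-1/2}+\ell^{3/2}+p^{-7/10}).
\]
On the other hand, \eqref{inv} and Lemma \ref{rigid} give
\[
|\E e^{iX(Z)}-e^{i\Delta}\chi|\le2d_k(T)+CL^{-1/4}(d_k(T)+\ell).
\]
Comparing moduli removes the unknown phase $\Delta$. Since $c_\tau\ge2/5$, we obtain $d_k(T)\gtrsim\ell$. As $d_k(T)$ is nondecreasing in $k$, the bound extends to $c_3p<k\le p$.

\paragraph{Lower bound for $2\le k<k_0$.}
It suffices to treat $k=2$. Suppose that $d_2(T)=o(h)$ along a subsequence. The functions $F_1,F_2$ are smooth, and $F_1'>0$. Fix $s$ and put $s'=\sup\{y:\Theta(y)\le s\}$. By Proposition \ref{P2} and \eqref{inv},
\[
F_j(s')=F_j(s)-c_\tau hF_j''(s)+o(h),\qquad j=1,2.
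\]
The case $j=1$ gives $s'-s=-c_\tau hF_1''(s)/F_1'(s)+o(h)$. The case $j=2$ then forces $F_2''F_1'=F_2'F_1''$ at every $s$. Thus $F_2'/F_1'$ is constant and $F_1=F_2$. This is impossible, because $a_1>a_2$ almost surely.\qed

\subsection{Proof of Theorem \ref{T2}}
Put $m=2$ in case (i) and $m=3$ in case (ii). The claimed order is $1\wedge(\ell+k\ell^{m-1})$. By Theorem \ref{T1}, we may assume $k\le c_3p$.

By \eqref{contact}, Lemma \ref{transp}(c) applies to $T_\theta\circ\zeta^{-1}$, with $\varepsilon\asymp h^{m-1}$ and window size $\max(Ck^{2/3},p^{1/5})$. Adding $d_k(\zeta)$ gives the upper bound.

For the lower bound, Theorem \ref{T1} settles $k<k_0$. Let $k\ge k_0$, and let $T$ be an increasing affine function of $T_\theta$. Then the map in \eqref{inv} is
\[
\Theta(s)=h^{-1}\Xi(h(\alpha+\beta s))
\]
for some $\alpha$ and $\beta>0$, where $\Xi$ expresses $\xi^*$ as a function of $hT_\theta$. By \eqref{contact}, $\Xi(y)=y+O(y^2+h^3)$ and $|\Xi^{(m)}(0)|\asymp1$. Again assume $\delta\le1/16$. Lemma \ref{rigid} then shows that $h(\alpha+\beta s)=hs+O(h+\ell^2)$ on $[-L,-L/4]$. In particular $\beta\asymp1$.

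Choose $g\in C_c^\infty(-\frac34,-\frac12)$ with $\int g=1$ and $\int g(u)|u|^{-m-1/2}du=0$. The second condition lets us define a compactly supported $f$ by $f'(u)|u|^{1/2}=g^{(m)}(u)$. Integrating by parts $m$ times gives
\[
|\Delta|=\pi^{-1}L^{m+1/2}h^{m-1}\beta^m\,|\Xi^{(m)}(0)+O(\ell)|\asymp k\ell^{m-1}.
\]
Take $t=c/(1+|\Delta|)$, with $c$ so small that $|\E e^{itX(a)}|\ge1/2$. Lemma \ref{rigid} gives $|e^{it\Delta}-1|\lesssim\delta$. By \eqref{inv}, $d_k(T)+C\ell\gtrsim1\wedge k\ell^{m-1}$. Together with $d_k(T)\gtrsim\ell$, this proves the theorem.\qed

\section{Laguerre Polynomial Asymptotics}\label{lag}

We prove Lemma \ref{L}. Throughout this section $p^{1/5}\le L\le c_0/h$ and $\ell=hL$. Put $\mathcal E=(\Ai^2+\Ai'^2)^{1/2}$. Let $\eta(s)=\eta_0(s/L)$, where $\eta_0\in C_c^\infty(-1,-\frac12)$ is nonnegative and nonzero. We use the following rules for waves.

\begin{lemma}\label{wave}
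For all $r$ and $D$ there are $r'$ and $C_r$ with the following properties.
\begin{enumerate}
\item[(a)] If $|U^{(j)}|\le\mathcal E$ on $J$ for $j\le r$, then $U$ is a pure wave of norm $O(L^{C_r})$. Also $\|1\|_r\lesssim L^{C_r}$. A kernel whose derivatives up to order $r'$ are bounded by $\mathcal E\otimes\mathcal E$ is $\OO_r(L^{C_r})$, with pure factors.
\item[(b)] If $U,W\in\{\Ai,L^{-1/2}\Ai'\}$, then $A(s/L,t/L)U(s)W(t)=\OO_r(\|A\|_{C^{r'}})$, with pure factors.
\item[(c)] A pure wave $U$ has an antiderivative $W$ with $\|W\|_r\lesssim L^{-1/2}\|U\|_{r'}$.
\item[(d)] $|\int\eta U|\lesssim L^{-D}\|U\|_{r'}$ for every wave $U$.
\end{enumerate}
\end{lemma}

The construction below depends on an integer $D$. \emph{Negligible} means $O(p^{-D'})$, where $D'$ can be made as large as we wish by increasing $D$. Only finitely many derivatives and powers of $L$ are lost, so one fixed $D$ suffices.

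\subsection{Liouville--Green approach}
Let $e_j$ be $x^{(n-p+1)/2}e^{-x/2}$ times the $j$th orthonormal Laguerre polynomial of parameter $n-p$, with positive leading coefficient. In the variable $\log x$, these functions are orthonormal and the eigenvalue density is proportional to $\det[e_{j-1}(\lambda_i)]$. A dot will denote $x\,d/dx$. With $2b_j=\sqrt{j(j+n-p)}$,
\[
xe_j=2b_{j+1}e_{j+1}+(2j+n-p+1)e_j+2b_je_{j-1},\qquad\dot e_j=b_je_{j-1}-b_{j+1}e_{j+1}.
\]
For $e=e_{p-1}$, these give $4b_pe_p=(x-n-p+1)e-2\dot e$. Lemma \ref{kern} and the Christoffel--Darboux formula yield, with respect to $d\log x$,
\begin{equation}\label{loe}
S(x,y)=\frac{e(x)\dot e(y)-\dot e(x)e(y)}{x-y}+e(x)R_1(y),\qquad\dot R_1=\tfrac14(x-n-p+1)e.
\end{equation}
Here $x-n-p+1=\mu\tau(v+\frac12)$. The Laguerre equation becomes
\[
e_{vv}=\frac{h^{-3}v(1+v)-\tau^2/4}{(1+\tau v)^2}\,e.
\]

We seek $\xi^*=\xi+\sum_{j=1}^Dh^{3j}\xi_j$, near $v=0$, such that
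\[
\xi^*({\xi^*}')^2=\frac{v(1+v)-h^3\tau^2/4}{(1+\tau v)^2}+\frac{h^3}2\{\xi^*,v\}+O(h^{3D}),
\]
where $\{\cdot,v\}$ is the Schwarzian derivative. At each order this is an equation $\xi_j+2\xi\,d\xi_j/d\xi=r_j(\xi)$, with $r_j$ analytic and already known. Its analytic solution is $\xi_j=\int_0^1r_j(u^2\xi)du$. We cut off $\xi^*-\xi$ smoothly outside a fixed neighborhood of zero.

Put $s=\xi^*/h$, $\phi=({\xi^*}')^{-1/2}$ and $e=c_*\phi\,Y(s)$. On $|s|\le2c_0/h$ we have $Y''=(s+\epsilon(s))Y$, where $\epsilon$ is negligible with all derivatives. The Volterra equations for this perturbation of Airy's equation give solutions $Y_1,Y_2$ that agree with $\Ai,\mathrm{Bi}$ up to negligible errors relative to their envelopes \citep[Chapter 11, Theorem 3.1]{Ol}.

At $s=2c_0/h$ we have $e_v/e<0$. Indeed, the coefficient in the Laguerre equation is positive beyond this point, and $e$ vanishes at the end of the range ($x=\infty$ or $x=0$). Thus $Y'/Y\le O(h)$ there, while $Y_1'/Y_1\sim-\sqrt s$ and $Y_2'/Y_2\sim\sqrt s$. So the $Y_2$ component of $Y$ is at most twice the $Y_1$ component at that point, and it is exponentially small relative to $\mathcal E$ on $J$. For a suitable $c_*$, it follows that
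\begin{equation}\label{Y}
(Y-\Ai)^{(j)}/\mathcal E\quad\text{is negligible on $J$, for each fixed $j$.}
\end{equation}

\subsection{Expansion of the kernel}
Let $g=(1+\tau v){\xi^*}'$, so that $d\log x/ds=\tau h/g$. Regard $v,\phi,g$ and $\psi=\phi^{-1}d\phi/d\xi^*$ as smooth functions of $hs$. Tildes will denote evaluation at the second argument $t$.

At either edge, the kernel $S_p$ of the transformed points is \eqref{loe} multiplied by $|\tau|h/g$. Put $\lambda=c_*^2/(\mu|\tau|h)$. Since $\mu^2\tau^4h^3=4$,
\begin{equation}\label{Sp}
\frac{S_p(s,t)}\lambda=\Upsilon\,\frac{\tilde gY\tilde Y'-gY'\tilde Y+h(\tilde g\tilde\psi-g\psi)Y\tilde Y}{g\,(s-t)}
+\frac{\phi Y}g\int^t(v+\tfrac12)\frac{\phi Y}g,
\end{equation}
where $\Upsilon=\phi\tilde\phi\,h(s-t)/(v-\tilde v)$. The function $\Upsilon$ is symmetric and equals one on the diagonal. So $\Upsilon-1$ is $h^2(s-t)^2$ times a smooth function of $(hs,ht)$. Up to errors $O(\ell^2)$ in every $C^r$ norm in the variable $s/L$, the expansion of $\xi$ gives
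\[
g=1+(1-c_\tau)hs,\qquad\phi/g=1-c_\tau hs,\qquad(v+\tfrac12)\phi/g=\tfrac12+(1-c_\tau/2)hs.
\]

Fix a large $r$. By \eqref{Y} and Lemma \ref{wave}(a), we may replace $Y$ by $\Ai$ in the first term of \eqref{Sp}. Division by $s-t$ causes no difficulty: for $|s-t|\le L^{-1/2}$ use the mean value formula and $\mathcal E(s)\asymp\mathcal E(t)$. By Lemma \ref{wave}(b), the first term is therefore
\[
K_{\Ai}-(1-c_\tau)h\,\Ai\otimes\Ai'+\OO_r(\ell^2L^{-1/2}).
\]
By Lemma \ref{wave}(c), the integral in \eqref{Sp} is the sum of $\frac12\Phi+(1-c_\tau/2)h\Ai'$, a wave of norm $O(\ell^2L^{-1/2})$, and a constant $\lambda'$. Using $s\Ai=\Ai''$, we find
\begin{equation}\label{Sp2}
\frac{S_p}\lambda=S_\infty+\frac{c_\tau h}2(\Ai\otimes\Ai'-\Ai''\otimes\Phi)+\lambda'\,\frac{\phi Y}g\otimes1+\OO_r(\ell^2L^{-1/2}).
\end{equation}
The first factors in the remainder are pure.

\subsection{The constants}
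We determine $\lambda$ and $\lambda'$ from the fact that both $S_p$ and $S_\infty$ nearly reproduce $\eta$.

Transfer $\eta$ to the variable $\log x$ as a density. For $j\ge p-1$ we have $e_{j,xx}=-q_je_j$, with $q_j=q_{p-1}+(j-p+1)/x$. On the $x$ scale the support of $\eta$ has length of order $p\ell$. On this support,
\[
(p\ell)^2q_j\gtrsim L^3+(j-p)\gtrsim j^{3/5}\qquad(j\ge p).
\]
Repeatedly substituting $e_j=-e_{j,xx}/q_j$ and integrating by parts shows that $\langle\eta,e_j\rangle$ is smaller than every power of $j$, uniformly for $j\ge p$. The $L^1$ and $L^\infty$ norms of $e_j$ grow at most polynomially. So $\eta$ is within negligible $L^1\cap L^\infty$ distance of $\V$.

The kernel $K-e\otimes R$ fixes $\V$ and is polynomially bounded. For the bound on $R$, note that $R\perp e_0$ forces $R$ to vanish somewhere, so that $\|R\|_\infty\le b_p\|e_p\|_{L^1}$. Hence $S_p\eta-\eta$ is negligible on $J$.

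The same holds for $S_\infty$. Indeed, $\eta-K_{\Ai}\eta=\int_{-\infty}^0\Ai(\cdot+u)\langle\eta,\Ai(\cdot+u)\rangle\,du$, and integration by parts makes the inner product smaller than every power of $L+|u|$. The rank one term is handled by Lemma \ref{wave}(d).

Apply \eqref{Sp2} to $\eta$. By Lemma \ref{wave}(d),
\[
\eta=\lambda\eta+\lambda\lambda'\frac{\phi Y}g\int\eta+(1+\lambda)\times(\text{negligible})\quad\text{on }J.
\]
Evaluate first at $s=0$, where $\eta=0$ and $Y$ is close to $\Ai(0)$, and then at a maximum of $\eta$. We find that $\lambda'$ and $\lambda-1$ are negligible. By Lemma \ref{wave}(a), the terms containing them can be absorbed in the remainder.

Now integrate \eqref{Sp2} in $s$, using \eqref{GS} and Lemma \ref{wave}(c):
\[
\Gamma_p-\Gamma_\infty=-c_\tau h\,\Phi\wedge\Ai'+F+1\otimes f,\qquad F=\OO_{r_1}(\ell^2/L).
\]
Here $r_1$ is as large as we wish and $f$ is an unknown function. Skew symmetry gives $f(s)+f(t)=-F(s,t)-F(t,s)$. Integrating against $\eta\otimes\eta$ shows that $\int\eta f$ is negligible. Integrating against $\eta(s)$ alone then shows that $\|f\|_{r_0}$ is negligible. Since $\|1\|_{r_0}\lesssim L^C$, the term $1\otimes f$ can be absorbed as well. This proves Lemma \ref{L}.\qed

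\appendix
\section{Technical Details}\label{app}

\subsection{Proof of Lemma \ref{facts}}
By \citet{FR}, the even-numbered points in the union of independent GOEs of sizes $M$ and $M+1$, with weight $e^{-x^2/2}$, form a Gaussian unitary ensemble of size $M$ with weight $e^{-x^2}$. Thus the counting functions satisfy
\begin{equation}\label{FR}
\N+\N'-2\N_2\in\{0,1\}.
\end{equation}
In the limit, $\N'$ is an independent copy of $\N$, and $\N_2$ counts the determinantal process with kernel $K_{\Ai}$.

(a) The variable $\N_2(-L)$ is a sum of independent Bernoulli variables. Its mean is of order $L^{3/2}$ in the limit. By \eqref{goe} and \eqref{herm}, the mean is $O(L^{3/2})$ uniformly in $M$. Chernoff's bound and \eqref{FR} give the statements about $\N(-L)$. Also $\mathbb P(a_1>L)\le\int_L^\infty S_\infty(s,s)ds$.

(b) \citet{S00} proved that $\Var\N_2(-L)=O(\log L)$. For the determinantal process, the variance of the smooth statistic is $\frac12\iint\{f(s/L)-f(t/L)\}^2K_{\Ai}^2$. The bounds on $\Ai$ and $\Ai'$ make this at most
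\[
CL\int_\R\frac{L^{1/2}|t|^{-1/2}+L^{-1/2}|t|^{1/2}}{L^2+t^2}\,dt\lesssim1.
\]
By \eqref{FR}, the sum of the two orthogonal statistics differs from twice the determinantal statistic by at most $\int|f'|$. This proves both variance bounds.

(c) The truncated two-point function of $a$ is $-S_\infty(s,t)S_\infty(t,s)\pm\frac12\Gamma_\infty\partial_tS_\infty$; the sign is immaterial. The representation $K_{\Ai}=\int_0^\infty\Ai(s+u)\Ai(t+u)du$ and the Plancherel formula for the Airy transform give
\[
\iint_{[-L,0]^2}S_\infty^2\lesssim L^{3/2},\qquad\iint_{[-L,0]^2}(\partial_tS_\infty)^2\lesssim L^{5/2}.
\]
Since $|\Gamma_\infty|\le1$, Cauchy--Schwarz bounds the variance by $C(L^{3/2}+L\cdot L^{5/4})\|\varphi\|_\infty^2$.

(d) The ordered GOE density is log-concave. Log-concavity passes to marginals by Pr\'ekopa's theorem, and then to weak limits. This observation appears in \citet{BKM}.\qed

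\subsection{Proof of Lemma \ref{transp}}
We change variables in the joint density, a method developed for log-gases by \citet{Sh} and \citet{BFG}. Let $\psi$ be Lipschitz and supported in $[-2L,2L]$, with $|\psi|\le1$ and $|\psi'|\le2/L$. For $|t|\le L/4$ put $H_t=\mathrm{id}+t\psi$. If $\varrho$ is the rescaled GOE density, the points moved by $H_t^{-1}$ have density $\varrho_t(x)=\varrho(H_tx)\prod H_t'(x_i)$. Write $\E_t$ for its expectation and $l_j=\partial_t^j\log\varrho_t$.

With $d_{ij}=\{\psi(x_i)-\psi(x_j)\}/(x_i-x_j)$ and $d_{ii}=\psi'(x_i)$,
\[
-l_2=\sum_{i\le j}\frac{d_{ij}^2}{(1+td_{ij})^2}+\kappa\sum_i\psi(x_i)^2
\lesssim\#\{i:|x_i|\le2L\}\Bigl(\kappa+\sum_j\frac1{L^2+x_j^2}\Bigr).
\]
Moreover $|l_3|+|l_4|\lesssim|l_2|$. The map $H_t$ preserves $[-2L,2L]$ and fixes its complement. Lemma \ref{facts}(a) and a dyadic decomposition of the last sum therefore give $\E_tl_2^2\lesssim L^2$ for large $M$. Differentiating $\int\varrho_t=1$ four times gives
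\[
\E_t(l_1^4+6l_1^2l_2+3l_2^2+4l_1l_3+l_4)=0.
\]
By H\"older's inequality, $\E_tl_1^4\lesssim L^2$. Thus, for bounded $\Psi$,
\begin{equation}\label{der}
|\partial_t^j\E_t\Psi|\lesssim L^{j/2}(\E_t\Psi^2)^{1/2}\quad(j=1,2),\qquad|\partial_t^3\E_t\Psi|\lesssim L^{3/2}\|\Psi\|_\infty.
\end{equation}
Taking $\psi=1$ on $J$ and letting $M\to\infty$ proves (a).

For (b) and (c), it suffices to test against continuous $\Psi$ on $\R^k$ with $|\Psi|\le1$. Split $\R^k$ into a central cube, with half-width $L'$ of order $Ck^{2/3}$, and dyadic shells $\{L'/2<\max|y_i|\le L'\}$. Apply \eqref{der}, with $L'$ in place of $L$, to the restriction of $\Psi$ to each piece. Since $H_t^{-1}$ moves points by at most $L'/4$, each shell has limiting probability $O(e^{-cL'^{3/2}})$.

In (b), take $\psi=1$ on $[-L',L']$. A piece contributes at most $Ct^2L'$ times the square root of its probability bound, and the sum is $O(t^2k^{2/3})$.

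In (c), stop at $L'=L$; the rest of $\R^k$ has probability $O(e^{-cL^{3/2}})$ under both laws. On $[-L',L']$ we can write $\Theta^{-1}=H_t$ with $t\lesssim\varepsilon L'^m$. A piece contributes at most $C\varepsilon L'^{m+1/2}$ times the square root of its probability bound. Summing proves (c).\qed

\subsection{Proof of Lemma \ref{wave}}
Part (b) follows by extending $A$ periodically and expanding it in a double Fourier series.

For (a), write $U=(U\Ai/\mathcal E^2)\Ai+(U\Ai'/\mathcal E^2)\Ai'$. Each derivative of $\Ai$ is bounded on $J$ by a power of $L$ times $\mathcal E$, which gives the norm bound. For a kernel, do this in each variable and use (b). For the constant function, use $1=\Phi+\int_s^\infty\Ai$.

For (c), put $u=s/L$ and note that
\[
L^{-1/2}\frac d{ds}\{cL^{1/2}\Phi+A\,\Ai+L^{-1/2}B\,\Ai'\}
=(c+uB+L^{-3/2}A')\Ai+L^{-1/2}(A+L^{-3/2}B')\Ai'.
\]
Given amplitudes $A_0,B_0$, choose $c=A_0(0)$, $B=(A_0-c)/u$ and $A=B_0$. The remainder is $L^{-3/2}$ times a pure wave. Iterate until the remainder carries a sufficiently high negative power of $L$. Integrate it from $s=L$ and apply (a), using $\int_s^L\mathcal E\lesssim L^2\mathcal E(s)$.

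For (d), repeatedly substitute $\Ai=\Ai''/s$ and integrate by parts. Each step gains a factor $L^{-3}$. The $\Ai'$ term is reduced to this case by one integration by parts. So is the $\Phi$ term, since $\int\eta\Phi=\int\Ai(s)\bigl(\int_s^\infty\eta\bigr)ds$ and all boundary terms at $-\infty$ vanish.\qed

\end{document}
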